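# Nonnegative Weighted Automata over Number Rings: the Cost of Integrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a weighted automaton over a number field takes only integral values, its weights can be made integral at the cost of one extra state (Aristote et al. 2025). We determine the cost when the weights must also remain nonnegative. Over $\mathbb Z$ it is unbounded, already for automata with two states. Over every other real number ring, an $n$-state automaton can be made integral with fewer than $2^{n+1}$ states, whatever its weights and alphabet.

Our second main result shows that this is optimal up to the constant in the exponent. We construct automata over $\mathbb N$ for which dividing the output by a single prime requires $2^{\Omega(n)}$ states, even if all nonnegative algebraic integers are allowed as weights. For strictly positive automata over a real number ring other than $\mathbb Z$, one extra state is again enough.

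**Index Terms:** weighted automata, number rings, Fatou extension, nonnegative weights, state complexity.

## I. Introduction

A classical theorem of Fliess states that $\mathbb Q_{\ge0}$ is a *Fatou extension* of $\mathbb N$: an integer-valued function computed by an automaton with nonnegative rational weights is also computed by one with nonnegative integer weights [1], [2, Ch. 7]. The size of the new automaton depends on the denominators of the old one.

When negative weights are allowed, integrality is almost free. Passing from $\mathbb Q$ to $\mathbb Z$ costs no states and takes polynomial time [3]. Aristote, van Gool, Petrişan and Shirmohammadi [4] showed that passing from a number field $K$ to its ring of integers $\mathcal O_K$ costs at most one state, and built a learning algorithm on this *almost-strong Fatou property*.

One motivation given in [4] for algebraic weights comes from probabilistic automata, and hence from nonnegative weights. Here irrational numbers are known to be useful: a smallest nonnegative factorization of a rational matrix may need them [5], [6]. Nonnegative factorization over $\mathbb Z$ has also been studied; see [7]. The construction of [4], however, does not control signs. This suggests a question that, to our knowledge, has not been considered: *how many states does integrality cost over a number ring if the weights must stay nonnegative?* The ordinary integers suggest that there is no bound at all.

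**Example 1.** Fix $m\geq 1$, and define $(u_k)_{k\in\mathbb Z}$ by $u_m=u_{m+1}=1$ and $u_{k-1}+u_{k+1}=3u_k$. For $m=4$, the values from $u_0$ on are $34,13,5,2,1,1,2,5,\dots$ For all $k\ge 0$,
$$u_k=\begin{pmatrix}1&0\end{pmatrix}\begin{pmatrix}u_1/u_0&1/u_0\\ 1/u_0&u_{-1}/u_0\end{pmatrix}^{k}\begin{pmatrix}u_0\\0\end{pmatrix},$$
so two states suffice over $\mathbb Q_{\ge0}$. An automaton over $\mathbb N$ needs $N$ states with $N+N!>m$ (Appendix A).

We show that $\mathbb Z$ is the only real number ring with this behaviour, and we find the growth rate of the cost for all the others.

### A. Overview of Main Results

Let $K\subseteq\mathbb R$ be a number field. Let $c_K(n)\in\mathbb N\cup\{\infty\}$ be the least bound with the following property: every $\mathcal O_K$-valued function computed by a nonnegative $K$-weighted automaton with at most $n$ states, over any finite alphabet, is computed by a nonnegative $\mathcal O_K$-weighted automaton with at most $c_K(n)$ states.

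**Theorem 2.** *If $K=\mathbb Q$, then $c_K(n)=\infty$ for all $n\ge2$. If $K\ne\mathbb Q$, then*
$$2^{\Omega(n)}\le c_K(n)\le 2^{n+1}-2 .$$
*The lower bound holds over a two-letter alphabet, with a constant independent of $K$.*

The lower bound comes from a statement about division.

**Theorem 3.** *For every prime $p\ge41$ there is a function $L_p\colon\Sigma^*\to\mathbb N$, with $|\Sigma|=4$, such that:*

1. *$pL_p$ is computed by an $\mathbb N$-weighted automaton with $17p+2$ states;*
2. *if $R\subseteq \mathbb R$ is a subring with $1/p\notin R$, then every nonnegative $R$-weighted automaton computing $L_p$ has at least $2^{\lfloor p/10\rfloor}$ states.*

In particular, the step that converts hypotheses to integral ones in the learning algorithms of [3], [4] has no polynomial-size counterpart for nonnegative automata.

Two further results show how much the sign condition matters. For strictly positive weights and $K\neq\mathbb Q$, the bound $n+1$ of [4] survives (Proposition 10). If nonnegativity is required in every embedding of a totally real field $K\ne\mathbb Q$, then Fliess's theorem itself fails (Proposition 11).

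Our upper bound follows the plan of the proof of Fliess's theorem, with a density argument in place of Gordan's lemma. Perturbing positive matrices over dense subrings of $\mathbb R$ is a familiar tool in symbolic dynamics [8]. The lower bound draws on three earlier ideas:

- counting principles whose imbalance is divisible by $p$ have no low-degree refutation in characteristic $p$ [9];
- uniform distributions can be extrapolated to impossible cardinalities [10];
- subgroups of small index explain what a small symmetric formulation can express [11].

We assume no symmetry of the automaton. The groups we need are found inside its transition monoid.

### B. Guideline for reading the paper

Section II collects background. Section III gives the upper bound and the two variants, and Section IV the lower bound; these two sections can be read independently. Proofs not given in the main text are in the appendices.

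## II. Primer on automata, number rings and permutations

An *$R$-weighted automaton* ($R$-WA) consists of a row vector $\alpha$, square matrices $\mu(\sigma)$ for $\sigma\in\Sigma$, and a column vector $\gamma$, all over $R$. It computes $L(w)=\alpha\mu(w)\gamma$, where $\mu$ is extended multiplicatively. A state $q$ computes the function $f_q(w)=(\mu(w)\gamma)_q$. The *derivative* of a function $f$ by a letter $\sigma$ is $w\mapsto f(\sigma w)$.

The automaton is *nonnegative*, or *positive*, if all entries of $\alpha$, $\gamma$ and the $\mu(\sigma)$ are. A *path* uses only transitions of nonzero weight. It is *accepting* if its initial and final weights are nonzero as well.

**Fact 4** ([12, Ch. 1]). A finitely generated torsion-free $\mathcal O_K$-module of rank $r\ge1$ is isomorphic to $\mathcal O_K^{r-1}\oplus\mathfrak a$ for an ideal $\mathfrak a$. For nonzero ideals $\mathfrak b\subseteq\mathfrak a$, the module $\mathfrak a/\mathfrak b$ is cyclic. In particular, every ideal has two generators.

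If $\mathbb Q\ne K\subseteq\mathbb R$, then $\mathcal O_K$ is a noncyclic subgroup of $\mathbb R$ and is therefore dense. It follows that every $\mathcal O_K$-submodule of a finite-dimensional real vector space is dense in its real span.

Permutations act on the right.

**Fact 5** ([13, Thm. 5.2B]). Let $|\Omega|>8$ and $1\le d\le|\Omega|/4$. If $U\le\mathrm{Sym}(\Omega)$ has index less than $\binom{|\Omega|}{d}$, then there is a set $J$ with $|J|<d$ such that $U$ contains every even permutation fixing $J$ pointwise.

**Fact 6** ([14]). Over a field of characteristic $p>r$, every representation of $\mathrm{Sym}(r)$ is a direct sum of Specht modules $S^\lambda$. The dimension of $S^\lambda$ is the number of standard tableaux of shape $\lambda$. Transposing $\lambda$ tensors $S^\lambda$ with the sign. If $\lambda_1\ge r-d$, where $d<r$, then $S^\lambda$ is a summand of the permutation module on injective $d$-tuples.

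## III. Bounding the number of states

In this section $\mathbb Q\ne K\subseteq\mathbb R$ and $R=\mathcal O_K$. We write $V$ for a finite-dimensional $K$-vector space, and take cones in $V\otimes_K\mathbb R$.

A point that is both an integral combination and a positive combination of some vectors need not, over $\mathbb Z$, be a positive integral combination of them. Density removes this obstacle.

**Lemma 7.** *Let $G\subseteq V$ be finite. If $f$ lies in the $R$-span of $G$ and in the relative interior of $\mathrm{cone}(G)$, then $f$ is a combination of $G$ with positive coefficients in $R$.*

Applying this on each face gives a version of Gordan's lemma in which the number of generators depends only on the combinatorics of the cone.

**Lemma 8.** *Let $\Lambda\subseteq V$ be a finitely generated $R$-module. Let $C\subseteq\mathbb R\Lambda$ be a pointed polyhedral cone, defined over $K$, with $\varphi$ nonzero faces. There is a set $G\subseteq\Lambda\cap C$ of size at most $2\varphi$ such that every element of $\Lambda\cap C$ is a nonnegative $R$-combination of $G$.*

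**Proposition 9.** $c_K(n)\le2^{n+1}-2$.

*Proof.* Let an $n$-state nonnegative $K$-WA compute an $R$-valued function $L$. Let $V$ be the $K$-span of the functions $f_q$, and let $\Lambda$ consist of its $R$-valued members. Evaluation at suitable words embeds $\Lambda$ in $R^{\dim V}$, so $\Lambda$ is finitely generated. We identify $V\otimes_K\mathbb R$ with the real span of the $f_q$.

The cone $C_0$ generated by the $f_q$ consists of nonnegative functions, so it is pointed. Each of its faces is determined by the $f_q$ it contains. The faces of $C=C_0\cap\mathbb R\Lambda$ are the intersections of faces of $C_0$ with $\mathbb R\Lambda$. Hence $C$ has at most $2^n-1$ nonzero faces.

The set $\Lambda\cap C$ contains $L$ and is closed under derivatives. Take the set $G$ of Lemma 8 as the new set of states. Writing $L$ and the derivatives of each $g\in G$ as nonnegative $R$-combinations of $G$ gives the initial and transition weights. The final weight of $g$ is its value on the empty word. By induction on word length, state $g$ computes $g$, so the automaton computes $L$. ∎

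If no weight is zero, the computation never meets a proper face, and far fewer generators are needed.

**Proposition 10.** *An $R$-valued function computed by a positive $K$-WA with $n$ states is computed by a positive $R$-WA with $n+1$ states.*

Density is lost if all embeddings of $K$ are constrained at once. The Fatou property is then lost too.

**Proposition 11.** *Let $K\neq\mathbb Q$ be totally real. Some $R$-valued function is computed by a two-state $K$-WA whose nonzero weights are totally positive, but by no $R$-WA whose nonzero weights are totally positive.*

## IV. Exponential lower bound for division by a prime

Fix a prime $p\ge41$, and put
$$t=\lfloor 2p/3\rfloor,\qquad s=2t-p,\qquad d=\lfloor p/10\rfloor .$$
Then $3d\le s<p/3$ and $p-2\le s+t<p$.

The function $L_p$ will compare a set of marked wires with a target set. On the words of interest there are exactly $p$ mismatches, and a rational automaton gives each an equal share of the output. We show that each state of a small integral automaton watches only a few wires, and can contribute only if it sees a mismatch. We then show that such contributions cannot add up correctly modulo $p$.

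### A. The function $L_p$

Let $\Omega=\{1,\dots,4p\}$ be a set of *wires*. A wire $i\le 2p$ is *lower*, and $i^+=i+2p$ is the corresponding *upper* wire. Fix disjoint sets $S,T_1,T_2$ of lower wires, of sizes $s,t,t$. Put $T=T_1\cup T_2$, so that $|T|=|S|+p$.

We describe an $\mathbb N$-WA through the entries of $\alpha\mu(w)$, viewed as registers. Each wire $i$ carries two bits $x_i,y_i$ and their complements $\bar x_i,\bar y_i$. There are also registers $z,c_0,\dots,c_{p-1}$ and a register holding the constant $1$. This makes $17p+2$ in all.

Initially $x$ is the indicator of the upper wires, $y=1_S$, $z=0$ and $c=(2p,0,\dots,0)$. The four letters act as follows, with simultaneous assignments.

- $\mathsf a$ and $\mathsf b$ permute the wires by two generators of $\mathrm{Sym}(\Omega)$. A word $w\in\{\mathsf a,\mathsf b\}^*$ thus moves the contents of wire $i$ to wire $i\pi(w)$, for a permutation $\pi(w)$.
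- $\mathsf{reset}$ clears $x$ on the upper wires and sets $y:=1_S$, $z:=0$ and $c:=(\sum_{i\le 2p}x_i,0,\dots,0)$.
- $\mathsf{copy}$ sets $y_{i^+}:=x_i$ for each lower $i$, adds $\sum_{i>2p}(x_i+y_i)$ to $z$, and sets $c_{r+1 \bmod p}:=c_r$ for all $r$.

Complements are updated correspondingly, so all updates are linear with coefficients in $\mathbb N$. The output is
$$pL_p\;=\;z+\sum_{i\notin T}y_i+(p-1)\sum_{i\in T}\bar y_i+\sum_{r=1}^{p-1}(p-r)\,c_r. \tag{1}$$

Let $\nu$ be the number of copies since the last reset, or since the start if there was none. Write $|x|$ and $|y|$ for the numbers of ones. Every letter preserves two invariants: $|y|+z=s+\nu|x|$, and $c$ has the entry $|x|$ at position $\nu\bmod p$ and zeros elsewhere. Modulo $p$, the right side of (1) is therefore
$$z+|y|-|T|-\nu|x|=s-|T|\equiv0 .$$
So $L_p$ takes values in $\mathbb N$, which proves part 1 of Theorem 3.

### B. What a small automaton can see

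Suppose, for a contradiction, that a nonnegative $R$-WA $(\alpha,\mu,\gamma)$ with $N<2^d$ states computes $L_p$, where $1/p\notin R$. From now on, states and paths refer to this automaton. On a suitable word, each of its paths loses track of all but a few wires.

**Lemma 12.** *There is a word $e\in\{\mathsf a,\mathsf b\}^*$ with $\pi(e)=1$ and the following property. If $e$ labels a path from $q_0$ to $q$, then there is a set $J\subseteq\Omega$ with $|J|<d$ such that every even permutation fixing $J$ pointwise equals $\pi(w)$ for some word $w$ labelling a path from $q_0$ to $q$.*

Consider the prefix
$$v=e\;\mathsf{reset}\;(e\;\mathsf{copy})^p\;e .$$
It leaves the registers at $x=0$, $y=1_S$, $z=0$ and $c=0$. By (1), for $w\in\{\mathsf a,\mathsf b\}^*$,
$$L_p(vw)=p-1\qquad\text{whenever } S\pi(w)\subseteq T. \tag{2}$$

A path labelled $v$ cannot exclude that one bit of $x$ survived the reset and then produced $p$ further ones in $y$. In that case the output could be zero. The path may therefore be completed to an accepting one only if it sees a mismatch. Call a wire $i$ a *defect* of a permutation $g$ if exactly one of $i\in S$ and $ig\in T$ holds.

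**Lemma 13.** *For each state $q$ with $(\alpha\mu(v))_q>0$, there is a set $J_q\subseteq\Omega$ with $|J_q|<d$ such that $f_q(w)=0$ for every $w\in\{\mathsf a,\mathsf b\}^*$ for which $\pi(w)$ has no defect in $J_q$.*

Next we control the weights. Replace $R$ by the subring that the weights generate. Since $p$ is not a unit, it lies in a maximal ideal. The residue field $\mathbb F$ is finitely generated as a ring, hence finite, and has characteristic $p$. A tilde denotes reduction to $\mathbb F$.

A *pin* on a permutation $g$ is a condition $ig=i'$. For a set $E$ of pins, $1_E$ is the indicator that all of them hold.

**Lemma 14.** *Let $I\subseteq\Omega$ with $2d+2\le|I|<p$. There is a map $\rho\colon\mathrm{Sym}(I)\to\mathbb F^{N\times N}$ such that:*

1. *$\rho(g)$ is an $\mathbb F$-combination, with coefficients summing to $1$, of matrices $\tilde\mu(w)$ with $\pi(w)=g$;*
2. *each entry of $\rho$ is an $\mathbb F$-combination of functions $1_E$ and $\mathrm{sgn}\cdot1_E$ with $|E|\le d$.*

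### C. Counting modulo $p$

Lemma 14 applies to fewer than $p$ wires at a time. We therefore use products $g_1g_2$, where $g_1\in\mathrm{Sym}(S\cup T_1)$ and $g_2\in\mathrm{Sym}(S\cup T_2)$.

There are seven *cells*, each a copy of a set of wires: input and output copies of $S$, $T_1$ and $T_2$, and a middle copy of $S$ between $g_1$ and $g_2$. For $0\le j\le s$, take tokens with the following routes through the cells.

| Route | Moved by | Number of tokens |
|---|---|---|
| $S\to T_1$ | $g_1$ | $s-j$ |
| $T_1\to T_1$ | $g_1$ | $t-s+j$ |
| $S\to S\to T_2$ | $g_1$, then $g_2$ | $j$ |
| $T_1\to S\to S$ | $g_1$, then $g_2$ | $s-j$ |
| $T_2\to T_2$ | $g_2$ | $t-j$ |
| $T_2\to S$ | $g_2$ | $j$ |

Each cell is visited by exactly as many tokens as it has wires. Independently in each cell, place the visiting tokens on the wires by a uniformly random bijection. This defines a random pair $(g_1,g_2)$, whose expectation operator we denote by $\mathbb E_j$. Every cell has fewer than $p$ wires, so all probabilities have denominators prime to $p$. Thus $\mathbb E_j$ is defined on $\mathbb F$-valued functions.

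Every sampled pair satisfies $Sg_1g_2\subseteq T$. The defects of $g_1g_2$ are the starting wires of the tokens with route $T_1\to T_1$ or $T_2\to T_2$. Accordingly, call a pin $ig_k=i'$ *defective* if $i,i'\in T_k$.

At the impossible value $j=t$, these two routes would carry $p$ and $0$ tokens. Modulo $p$ there would be no defects at all.

**Lemma 15.** *Let $E$ be a set of at most $3d$ pins on $g_1$ and $g_2$, one of which is defective, and let $\epsilon_1,\epsilon_2\in\{0,1\}$. There is a polynomial $P\in\mathbb F[X]$ of degree at most $3d$ with $P(t)=0$ and*
$$\mathbb E_j\big[\mathrm{sgn}(g_1)^{\epsilon_1}\,\mathrm{sgn}(g_2)^{\epsilon_2}\,1_E\big]=P(j)\qquad(0\le j\le s).$$

*Proof of Theorem 3, part 2.* Let $\rho_k$ be given by Lemma 14 for $I=S\cup T_k$. For each state $q$ with $(\alpha\mu(v))_q>0$, put
$$h_q(g_1,g_2)=(\tilde\alpha\tilde\mu(v))_q\cdot\big(\rho_1(g_1)\rho_2(g_2)\tilde\gamma\big)_q .$$
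By (2) and Lemma 14(1), $\sum_qh_q=-1$ on every sampled pair.

For $i\in T_k$, let $\chi_i$ be the indicator of $ig_k\in T_k$. It is a sum of indicators of defective pins. By Lemmas 13 and 14(1), $h_q$ vanishes unless $g_1g_2$ has a defect in $J_q$. Hence, on sampled pairs,
$$h_q=h_q\cdot\Big(1-\prod_{i\in J_q\cap T}(1-\chi_i)\Big).$$
Expand the right side using Lemma 14(2). The result is a linear combination, independent of $j$, of functions covered by Lemma 15.

Summing over $q$ and applying $\mathbb E_j$ gives a polynomial $P\in\mathbb F[X]$ of degree at most $3d\le s$ with
$$P(0)=P(1)=\dots=P(s)=-1\qquad\text{and}\qquad P(t)=0 .$$
The points $0,\dots,s$ are distinct in $\mathbb F$, so $P$ is the constant $-1$. This is a contradiction. ∎

*Proof of Theorem 2.* Example 1 covers $K=\mathbb Q$, and Proposition 9 gives the upper bound.

For the lower bound, divide the final weights in (1) by $p$ and encode each of the four letters by two bits. This gives a nonnegative $\mathbb Q$-WA over two letters with $3(17p+2)$ states. It computes $L_p$ on words of even length and $0$ on the others. Any nonnegative $\mathcal O_K$-WA for this function yields one for $L_p$ with the same number of states. Since $1/p\notin\mathcal O_K$, that number is at least $2^{\lfloor p/10\rfloor}$. For large $n$, Bertrand's postulate provides a prime $p=\Omega(n)$ with $3(17p+2)\le n$. ∎

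We have not tried to optimize the constant in the exponent.

## Appendix A. Proofs for Section I

*Proof of Example 1.* The recurrence preserves $u_{k-1}u_{k+1}-u_k^2$, which equals $1$ at $k=m$. The displayed matrix thus has trace $3$ and determinant $1$. The formula holds for $k=0,1$, and so for all $k$ by Cayley–Hamilton. The $u_k$ are positive integers with $u_0>u_1>\dots>u_m$.

Suppose an $\mathbb N$-WA with $N$ states computes the sequence. Every accepting path of length $N$ repeats a state. Lengthen the path by $N!$ steps by iterating the first simple cycle it completes. This does not lower its weight. The operation is injective, because the first cycle and its position are unchanged. Hence $u_{N+N!}\ge u_N$, which forces $N+N!>m$. ∎

## Appendix B. Proofs for Section III

*Proof of Lemma 7.* Write $f=\sum_g r_g\,g=\sum_g \lambda_g\,g$, with $r\in R^G$ and $\lambda\in\mathbb R_{>0}^G$. The space of real linear relations among $G$ contains $\lambda-r$. This space is defined over $K$, so the relations with coefficients in $R$ span it and are dense in it. Choose such a relation $r'$ close to $\lambda-r$. Then $r+r'$ is positive and represents $f$. ∎

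*Proof of Lemma 8.* For a face $F$, put $\Lambda_F=\Lambda\cap\mathbb RF$. Since $F$ is defined over $K$, this module has rank $\dim F$. By induction on dimension we construct sets $G_F\subseteq\Lambda\cap F$ that generate $\Lambda_F$ as a module and $F$ as a cone. Each $G_F$ consists of the sets $G_{F'}$ for the proper faces $F'$ of $F$, together with at most two new elements. The zero face gets the empty set.

If $F$ is a ray, then $\Lambda_F$ has two generators by Fact 4. Choose their signs so that they lie in $F$.

Let $\dim F\ge2$. Let $G'$ be the union of the sets $G_{F'}$ over the proper faces, and let $\Lambda'$ be its $R$-span. As $F$ is pointed, it is generated by its extreme rays, and hence by $G'$. So $\Lambda'$ has rank $\dim F$.

For a facet $F'$, the quotient $\Lambda_F/\Lambda_{F'}$ is torsion-free of rank one, and $\Lambda'/\Lambda_{F'}$ is a nonzero submodule. By Fact 4, $\Lambda_F/\Lambda'$ is generated by the class of a single element $g$. The sum of the elements of $G'$ lies in $\Lambda'$ and in the relative interior of $F$. Adding a large integer multiple of it to $g$, we may assume $g\in F$. Put $G_F=G'\cup\{g\}$.

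Take $G=G_C$. Every nonzero $f\in\Lambda\cap C$ lies in the relative interior of some face $F$, and Lemma 7 applies to $G_F$. ∎

*Proof of Proposition 10.* We first perturb the automaton so that it preserves a finitely generated $R$-module of rank $n$.

Let $W$ be the $K$-span of the vectors $\alpha\mu(w)$. Let $W_0$ consist of the $\xi\in W$ with $\xi\mu(w)\gamma=0$ for all $w$. Write $W=W_0\oplus W_1$ and $K^n=W\oplus W_2$. In this decomposition $\alpha_2=0$, $\gamma_0=0$, and the blocks $\mu_{ij}(\sigma)\colon W_i\to W_j$ vanish for $j>i$. Any automaton of this shape computes the same function as $(\alpha_1,\mu_{11},\gamma_1)$, whatever its remaining blocks are.

Let $\Lambda_1$ be the $R$-span of the vectors $\alpha_1\mu_{11}(w)$. It spans $W_1$. Distinct vectors of $W_1$ compute distinct functions, and those in $\Lambda_1$ compute $R$-valued ones. So $\Lambda_1$ is finitely generated, as in Proposition 9. Choose finitely generated modules $\Lambda_0$ and $\Lambda_2$ spanning $W_0$ and $W_2$.

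The modules $\mathrm{Hom}_R(\Lambda_i,\Lambda_j)$, $\Lambda_0$ and $\mathrm{Hom}_R(\Lambda_2,R)$ are dense in their real spans. We can therefore move the remaining blocks into them by a perturbation small enough to keep the automaton positive in the original basis. Now $\Lambda=\Lambda_0\oplus\Lambda_1\oplus\Lambda_2$ contains $\alpha$, is stable under every $\mu(\sigma)$, and satisfies $\Lambda\gamma\subseteq R$.

By Fact 4, $\Lambda$ has a free submodule with basis $b_1,\dots,b_n$ and cyclic quotient. We may assume that the matrix with rows $b_i$ has positive determinant. Elementary matrices generate $\mathrm{SL}_n(\mathbb R)$, so $\mathrm{SL}_n(R)$ is dense in it. After a change of basis, the matrix of the $b_i$ is thus as close as we wish to a fixed positive multiple of the identity. By continuity, the automaton is positive in the basis $(b_i)$.

Choose $b_{n+1}\in\Lambda$ generating the cyclic quotient. Add a large multiple of $b_1+\dots+b_n$ to bring it into $\mathrm{cone}(b_1,\dots,b_n)$. Then $\alpha$ and all the $b_i\mu(\sigma)$, for $i\le n+1$, lie in $\Lambda$ and in the interior of this cone. Lemma 7 writes them as positive $R$-combinations of $b_1,\dots,b_{n+1}$. These coefficients, with the final weights $b_i\gamma$, define the required automaton. ∎

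*Proof of Proposition 11.* By Dirichlet's theorem $R$ has a unit of infinite order. Some power $\eta$ of it is totally positive and congruent to $1$ modulo $2$. The function
$$L(w)=\tfrac12\big(1+\eta^{|w|_a-|w|_b}\big),\qquad w\in\{a,b\}^*,$$
is $R$-valued. It is computed by two disjoint one-state automata with totally positive weights.

Suppose an $R$-WA whose nonzero weights are totally positive computes $L$. The number $1$ is not a sum of two or more totally positive algebraic integers, since a summand would have norm strictly between $0$ and $1$. Hence each word $a^kb^k$ has exactly one accepting path.

The words with exactly one accepting path form a regular language. So for large $k$ there is $\ell\ge1$ such that $a^{k+i\ell}b^k$ has exactly one accepting path for every $i\ge0$. The path for $a^kb^k$ contains a cycle within $a^k$, and we may take $\ell$ to be a multiple of its length. Iterating this cycle gives $L(a^{k+i\ell}b^k)=\xi^i$ for some $\xi$. The cases $i=1,2$ give $(1+\eta^\ell)^2=2(1+\eta^{2\ell})$. Thus $\eta^\ell=1$, a contradiction. ∎

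## Appendix C. Proofs for Section IV

We use the following standard fact twice.

**Fact 16.** Let a finite semigroup map homomorphically onto a group $H$, and let $\hat H$ be minimal among its subsemigroups that map onto $H$. Then $\hat H$ is a group. If $p\nmid|H|$, then $p\nmid|\hat H|$.

*Proof.* For $h\in\hat H$, the subsemigroups $h\hat H$ and $\hat Hh$ map onto $H$, so both equal $\hat H$. Hence $\hat H$ is a group.

Suppose $p\nmid |H|$. A Sylow $p$-subgroup $P$ of $\hat H$ lies in the kernel. By the Frattini argument its normalizer maps onto $H$, so $P$ is normal. By the Schur–Zassenhaus theorem $P$ has a complement. The complement also maps onto $H$, so $P$ is trivial. ∎

*Proof of Lemma 12.* For $w\in\{\mathsf a,\mathsf b\}^*$, let $\beta(w)$ be the relation consisting of the pairs of states joined by a path labelled $w$. Apply Fact 16 to the semigroup of pairs $(\pi(w),\beta(w))$, which maps onto $\mathrm{Sym}(\Omega)$. Let $e$ be a word representing the identity of the resulting group $\hat H$. Then $\pi(e)=1$, and $\beta_0=\beta(e)$ is idempotent.

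For a set $X$ of states, write $X\beta$ for its image under a relation $\beta$. The group $\hat H$ acts on the family $\mathcal X=\{X: X\beta_0=X\}$ by bijections that preserve unions. Call a nonempty member of $\mathcal X$ *irreducible* if it is not a union of strictly smaller members. Every member is a union of the members $X_c=\{c\}\beta_0$, where $c$ is a state. So there are at most $N$ irreducible members, and $\hat H$ permutes them.

Let $(q_0,q)\in\beta_0$. As $\beta_0=\beta_0^{N+1}$ is transitive, there is a state $c$ with $(q_0,c),(c,c),(c,q)\in\beta_0$. The set $X_c$ is irreducible, because it contains $c$ and every member containing $c$ contains $X_c$. Its stabilizer therefore has index at most $N$, and so does the image $U$ of this stabilizer in $\mathrm{Sym}(\Omega)$.

If $(\pi(w),\beta(w))$ lies in the stabilizer, then
$$q\in X_c=X_c\beta(w)\subseteq\{q_0\}\beta_0\beta(w)=\{q_0\}\beta(w).$$
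Thus every element of $U$ is induced by a word leading from $q_0$ to $q$. Since $N<2^d\le\binom{4p}{d}$, Fact 5 provides $J$. ∎

*Proof of Lemma 13.* Fix a path labelled $v$ from a state of positive initial weight to $q$. Lemma 12 gives sets $J_0,\dots,J_{p+1}$ for its $p+2$ segments labelled $e$. Put $J_q=J_{p+1}$, and suppose that $g=\pi(w)$ has no defect in $J_q$.

We construct even permutations $u_0,\dots,u_{p+1}$, where $u_\ell$ fixes $J_\ell$ pointwise. Replacing the $\ell$-th segment by a suitable word inducing $u_\ell$ then gives a word $v'$ with $(\alpha\mu(v'))_q>0$. We will arrange that $L_p(v'w)=0$. By nonnegativity, this forces $f_q(w)=0$.

Call a wire *blank* if it currently has $x_i=y_i=0$. Each of $u_0,\dots,u_p$ consists of the swaps listed below. If parity requires it, we also swap two further blank wires outside $J_\ell$.

- The permutation $u_0$ swaps an upper wire outside $J_0$ with a blank lower wire $i_0\notin J_0\cup J_1$. After the reset, $x$ has a single one, on $i_0$.
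- For $1\le\ell\le p$, the permutation $u_\ell$ swaps $i_{\ell-1}$ with a blank lower wire $i_\ell$ such that $i_\ell\notin J_\ell\cup J_{\ell+1}$ and $i_\ell^+\notin J_{\ell+1}$. If $\ell\ge2$, it also swaps $i_{\ell-1}^+$ with another blank lower wire outside $J_\ell\cup J_q$. All upper wires are now blank. The next copy therefore leaves $z=0$ and creates one new one of $y$, on $i_\ell^+$.

These choices are possible, since there are always at least $p-s-1>3d+4$ blank lower wires.

After the last copy we have $z=0$ and $c_r=0$ for all $r\ne0$. Moreover $y=1_{S\cup S'}$, where $|S'|=p$ and $S'$ is disjoint from $S\cup J_q$. The sets $S\cup S'$ and $Tg^{-1}$ have the same size. They also have the same intersection with $J_q$, because $g$ has no defect there. Hence some permutation $u_{p+1}$ fixing $J_q$ pointwise maps the first set onto the second. We make it even by first swapping two wires of $S'$ if necessary.

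After $w$ we then have $y=1_T$, and (1) gives $L_p(v'w)=0$. ∎

*Proof of Lemma 14.* Let $r=|I|$. Apply Fact 16 to the finite semigroup of pairs $(\pi(w),\tilde\mu(w))$ with $\pi(w)\in\mathrm{Sym}(I)$. Since $r<p$, the resulting group has order prime to $p$. Let $\rho(g)$ be the average of the matrices in the fibre of this group above $g$. This gives (1).

The fibres are the cosets of a normal subgroup, so $\rho(g)\rho(g')=\rho(gg')$. Thus $\rho$ is the direct sum of a representation of dimension less than $2^d$ and a zero block. Let $S^\lambda$ be a summand of this representation, and let $D$ be the number of nonempty antidiagonals in the diagram of $\lambda$.

Filling the antidiagonals one after another, each in any order, produces a standard tableau. An antidiagonal with $k$ boxes has $k!\ge2^{k-1}$ orders. Hence $2^{r-D}\le\dim S^\lambda<2^d$, that is, $D>r-d$.

Choose a box $(i,j)$ with $i+j-1=D$. Since $ij\le r$, we have $(i-1)(j-1)\le r-D<d$. If $i,j\ge2$, then
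$$(i-1)(j-1)\ge D-2>r-d-2\ge d,$$
which is impossible. So the first row or the first column of $\lambda$ has more than $r-d$ boxes.

By Fact 6, $S^\lambda$ or its sign twist is a summand of the permutation module on injective $d$-tuples. The matrix entries of that module are functions $1_E$ with $|E|=d$. This gives (2). ∎

*Proof of Lemma 15.* Suppose $\epsilon_k=1$ for some $k$. Since $t\ge3d+2$, the input cell $T_k$ has two wires that $E$ does not mention. Exchanging them preserves the distribution and $1_E$, and changes the sign of $g_k$ alone. The expectation is then zero, and we take $P=0$.

Now let $\epsilon_1=\epsilon_2=0$. If the pins are contradictory, again take $P=0$. Otherwise, join a pin on $g_1$ to a pin on $g_2$ whenever they share a wire of the middle cell. This divides $E$ into at most $3d$ *fragments*, which must be traced by distinct tokens.

By the table, each fragment is compatible with at most one route. If some fragment is compatible with none, take $P=0$. Otherwise let $r_\theta$ be the number of fragments with route $\theta$, let $n_\theta(j)$ be the number of tokens with that route, and let $m_C$ be the number of wires that $E$ mentions in the cell $C$. Write $(n)_r=n(n-1)\cdots(n-r+1)$.

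There are $\prod_\theta(n_\theta(j))_{r_\theta}$ ways to assign tokens to the fragments. These assignments are mutually exclusive, and each is realized with probability $1/\prod_C(|C|)_{m_C}$. Hence
$$\mathbb E_j[1_E]=\frac{\prod_\theta(n_\theta(j))_{r_\theta}}{\prod_C(|C|)_{m_C}} .$$

The denominator is prime to $p$ and independent of $j$. The numerator is a polynomial in $j$ of degree at most $3d$. Because $E$ contains a defective pin, the numerator has a factor $t-s+j$ or $t-j$. At $j=t$ these equal $p$ and $0$ respectively, and both vanish in $\mathbb F$. ∎
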